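\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathcal O}

\title{\LARGE\bf Linear Networks With Three Unmeasured Nodes
Realize Every Rational Inverse Problem Over \(\Q\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear networks with known topology and an independent unknown
scalar coefficient on every edge. We prove that every rational map with
rational coefficients is realized by an acyclic network in which all but
three nodes are measured. Realization means agreement up to invertible
rational changes of coordinates and additional recoverable parameters.
The network is constructed in polynomial time from a formula for the map.
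Consequently, every finite group occurs as a generic ambiguity, and some
locally identifiable networks cannot be recovered by radicals. For real
coefficients, and for complex coefficients under a spectral-radius bound,
deciding generic global identifiability is complete for the universal
theory of the reals, hence coNP-hard. Hardness already holds for
generically locally identifiable networks with three unmeasured nodes.
With at most one unmeasured node, generic local and global identifiability
coincide. With two, they can differ.
\end{abstract}

\begin{keywords}
Identification, linear networks, computational complexity.
\end{keywords}

\section{Introduction}\label{sec:intro}

Each signal in a linear network is a weighted sum of neighboring signals
and, at an excited node, an input. The topology is known and the weights
are not. They are to be found from the transfer matrix between the inputs
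and the measured nodes.

A network is generically locally identifiable if almost every choice of
weights is isolated among those with the same transfer matrix. It is
generically globally identifiable if almost every choice is the only one.
The second property is the one needed for recovery without a prior estimate.

Under full excitation, vertex-disjoint paths characterize generic global
identifiability \cite{HGB19}. Legat and Hendrickx asked for a graph
characterization under partial excitation and measurement. They gave a
rank test for the local property and asked whether it also decides the
global one \cite{LH20}. It does so under full excitation or measurement
\cite{LH24}, and for separable networks \cite{LH23}. Hansson showed that
it does not in general, even under a spectral-radius bound \cite{H26}.
His examples have directed cycles, three unmeasured nodes, and two generic
solutions. They leave open which ambiguities can occur, and whether
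another tractable test can replace the rank test.

This paper determines which ambiguities occur. The inversion of any
rational map over \(\Q\) is equivalent to the identification of an acyclic
network with three unmeasured nodes (Theorem~\ref{thm:main}). Since a
network transfer matrix is itself such a map, the class cannot be enlarged.
No edge is known, and no two edges share a parameter.

We then show that deciding generic global identifiability is
\(\forall\R\)-complete (Theorem~\ref{thm:hard}). This holds for real
coefficients, and for complex coefficients under the spectral-radius
restriction of \cite{LH24}. In these settings no polynomial-time criterion
exists unless \(\mathrm P=\mathrm{NP}\). Short, efficiently checkable
certificates, such as families of disjoint paths, cannot characterize
identifiability unless \(\mathrm{NP}=\mathrm{coNP}\). In contrast, the rank
test is exact when only one node is unmeasured.

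The first result is a universality theorem in the tradition of
Mn\"ev \cite{M88}. Lowering degrees by adjoining recoverable variables is
an idea of Bass, Connell, and Wright \cite{BCW82}. Recoverable added edges,
and edges that absorb selected measurements, appear in \cite{H26}.
For linear causal models, D\"orfler et al.\ proved \(\forall\R\)-hardness
of uniqueness at prescribed numerical data \cite{DZBL24}. Generic
identifiability offers no data to prescribe, so here all constants must be
produced by the topology.

We use the scalar, single-frequency formulation. The numbers of excited
and measured nodes are not bounded. For complex coefficients without a
spectral-radius bound, we prove a weaker hardness statement
(Corollary~\ref{cor:all}).

Section~\ref{sec:setting} gives the definitions and treats one unmeasured
node. Sections~\ref{sec:schemes} and \ref{sec:machine} supply two
constructions, which Section~\ref{sec:main} combines to prove both
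theorems. Section~\ref{sec:conclusion} considers transfer functions.

\section{Network Description and Identifiability}\label{sec:setting}

A \emph{structure} consists of \(n\) nodes, \(m\) directed edges without
self-loops, and sets of excited and measured nodes. The vector
\(\theta\in\mathbb C^m\) lists the edge coefficients. The matrix
\(G(\theta)\) has the coefficient of \(j\to i\) in position \((i,j)\) and
is zero elsewhere. Let \(B\) and \(C\) consist of the columns and rows of
the identity matrix indexed by the excited and measured nodes, respectively.
The node signals \(w\) and inputs \(r\) satisfy \(w=Gw+Br\). The transfer
matrix is
\begin{equation}\label{eq:Phi}
 \Phi(\theta)=C(I-G(\theta))^{-1}B.
\end{equation}
With \(\rho\) the spectral radius and \(0<\varepsilon\le1\), put
\[
 \Omega=\{\theta:\det(I-G)\ne0\},\qquad
 \Omega_\varepsilon=\{\theta:\rho(G)<\varepsilon\}.
\]

Let \(\mathcal D\) be one of these sets or its intersection with
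\(\R^m\). The \emph{fiber} through \(\theta\) consists of the vectors in
\(\mathcal D\) with transfer matrix \(\Phi(\theta)\). The structure is
\emph{generically globally identifiable in \(\mathcal D\)} if almost every
\(\theta\in\mathcal D\) is the only point of its fiber. It is
\emph{generically locally identifiable} if almost every \(\theta\) is
isolated in its fiber. The local property does not depend on
\(\mathcal D\). It holds exactly when the Jacobian of \(\Phi\) has generic
rank \(m\) \cite{LH20}, that is, when the generic fiber is finite.

All rational maps below have coefficients in \(\Q\). For such a map
\(F(\theta)\), let \(\Q(F)\) be the field generated by its components.
We call the elements of this field \emph{known}. The map \(F\)
\emph{realizes} a rational map \(f\) if there are tuples \(x,\kappa\) in
\(\Q(\theta)\), jointly algebraically independent, such that
\begin{equation}\label{eq:realize}
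 \Q(\theta)=\Q(x,\kappa),\qquad \Q(F)=\Q(f(x),\kappa).
\end{equation}
Thus \((x,\kappa)\) are new coordinates, and knowing \(F\) amounts to
knowing \(f(x)\) and \(\kappa\). Realization is transitive.

We establish \eqref{eq:realize} by successive replacements. A function
that is affine in one coordinate, with slope not identically zero, can
replace that coordinate. If the function is known, it becomes part of
\(\kappa\).

\begin{lemma}\label{lem:fiber}
Let \(\Phi\) realize \(f\). The structure is generically locally
identifiable if and only if \(f\) has finite generic fibers. In that case,
for \(\theta\) outside a proper algebraic set, \(x\) maps the fiber through
\(\theta\) in \(\Omega\) bijectively onto the fiber of \(f\) through
\(x(\theta)\). For real \(\theta\), real points correspond to real points.
\end{lemma}

\begin{proof}
Both finiteness conditions say that \(\Q(\Phi)\) has transcendence degree
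\(m\). Express each set of generators in \eqref{eq:realize} through the
other and remove the zeros of all denominators. This gives nonempty
Zariski open sets \(W\subseteq\Omega\) and \(W'\), identified by
\(\theta\mapsto(x,\kappa)\), on which \(\Phi\) and \((f(x),\kappa)\) have
the same fibers. The complement of \(W\) has dimension less than \(m\),
while the image of \(\Phi\) has dimension \(m\). A generic fiber therefore
lies entirely in \(W\). The same argument applies to \(W'\). The coordinate
change and its inverse have rational coefficients, so they preserve real
points.
\end{proof}

\begin{proposition}\label{prop:one}
If at most one node is unmeasured, generic local identifiability implies
generic global identifiability in every domain \(\mathcal D\) above.
\end{proposition}

\begin{proof}
Let node 1 be unmeasured. Write \(T_i\) and \(B_i\) for the rows of
\((I-G)^{-1}B\) and \(B\). The rows \(T_i\) with \(i\ne1\) are given.
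If \(i\ne1\) is not a child of node 1, its equation
\(T_i=B_i+\sum_jG_{ij}T_j\) is linear in the unknowns. If it is a child
and \(G_{i1}\ne0\), eliminating \(T_1\) gives
\[
 \frac{T_i-B_i}{G_{i1}}-\sum_{j\ne1}\frac{G_{ij}}{G_{i1}}T_j
 =B_1+\sum_{j\ne1}G_{1j}T_j.
\]
This is linear in \(1/G_{i1}\), \(G_{ij}/G_{i1}\), and \(G_{1j}\).
Conversely, every solution in \(\Omega\) of these equations has the given
transfer matrix.

As in Lemma~\ref{lem:fiber}, a generic fiber contains no vector with a zero
coefficient. Two distinct points in it would give a line of solutions in
the new coordinates, contradicting finiteness. If every node is measured,
all equations are linear from the outset.
\end{proof}

For these structures, evaluating the Jacobian at a random integer point
decides generic global identifiability in randomized polynomial time.

\section{Observing Selected Path Sums}\label{sec:schemes}

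Every input of a network is seen by every sensor, so a new node can reveal
much more than intended. We first pass to a model in which observations
can be chosen individually.

Consider an acyclic directed graph with independent arc weights
\(\vartheta\). We speak of its vertices and arcs, reserving nodes and edges
for networks. Let \(\Pi_{ts}\) be the sum, over directed paths from \(s\)
to \(t\), of the products of their weights, with \(\Pi_{ss}=1\).

A \emph{scheme} \(\Sigma\) is such a graph with two further pieces of data.
The first is a set \(H\) of \emph{hidden} vertices, no two joined by a
directed path. The second is a set \(\Ob\) of \emph{observed} pairs
\((t,s)\), with \(s\) a proper ancestor of \(t\). We require \(\Ob\) to be
\emph{closed}: if \((t,s)\in\Ob\) and \(t'\notin H\) is an interior vertex
of a path from \(s\) to \(t\), then \((t',s)\in\Ob\).

The \emph{observations} are the sums \(\Pi_{ts}\) with \((t,s)\in\Ob\).
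Together they form the observation map \(\Pi_\Ob\). A \emph{start} is a
vertex that occurs as \(s\) in an observed pair.

Define a network \(\mathcal N(\Sigma)\) as follows. Each vertex becomes a
measured, unexcited node. Each start \(s\) gets a further node \(b_s\),
excited and measured. Each \(h\in H\) gets a further node \(\hat h\),
excited and unmeasured. The edges are:
\begin{enumerate}
\item[(a)] all arcs, and \(b_s\to s\) for each start \(s\);
\item[(b)] for each \(h\in H\), the edge \(\hat h\to h\), an edge
\(\hat h\to i\) for each arc \(h\to i\), and an edge \(h\to i\) for each
proper descendant \(i\) of \(h\), if not already present;
\item[(c)] for each start \(s\) and proper descendant \(t\) with
\((t,s)\notin\Ob\), the edge \(b_s\to t\) if \(t\notin H\), or
\(b_s\to\hat t\) if \(t\in H\).
\end{enumerate}

\begin{lemma}\label{lem:scheme}
The network \(\mathcal N(\Sigma)\) is acyclic and has \(|H|\) unmeasured
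nodes. Its transfer matrix realizes \(\Pi_\Ob\), and an arc whose tail is
not hidden has the corresponding edge coefficient as its weight.
\end{lemma}

\begin{proof}
List the nodes \(b_s\), then the nodes \(\hat h\), and then the vertices in
topological order. Every edge points forward.

Let \(r_s,\hat r_h\) be the inputs at \(b_s,\hat h\), and put
\(\chi_h=G_{h\hat h}\). Define \(\xi_h=w_h-\chi_hw_{\hat h}\) for
\(h\in H\), and \(\xi_i=w_i\) at the other vertices. Set
\(\vartheta_{ij}=G_{ij}\) for \(j\notin H\), and for \(h\in H\) set
\[
 \vartheta_{ih}=-G_{i\hat h}/\chi_h,\qquad
 \nu_{ih}=G_{ih}+G_{i\hat h}/\chi_h
\]
at the proper descendants \(i\) of \(h\), with zeros elsewhere. This change
of coefficients is rationally invertible. The network equations become
\begin{align*}
 \xi_i&=\sum_j\vartheta_{ij}\xi_j+\sum_sG_{ib_s}r_s+\sum_h\nu_{ih}w_h,\\
 w_h&=\xi_h+\chi_h\hat r_h+\chi_h\sum_sG_{\hat hb_s}r_s.
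\end{align*}
Solve the first family with the \(w_h\) treated as inputs. No \(\xi_h\)
depends on these inputs, because no path joins two hidden vertices. Hence
there are matrices \(R,S\) with
\begin{align*}
 w_h&=\textstyle\sum_sR_{hs}r_s+\chi_h\hat r_h&&(h\in H),\\
 w_i&=\textstyle\sum_sR_{is}r_s+\sum_hS_{ih}w_h&&(i\notin H).
\end{align*}
It follows that \(\Q(\Phi)=\Q(\chi,R,S)\).

We have \(R_{ss}=G_{sb_s}\). If \((t,s)\in\Ob\), closedness excludes edges
of type (c) from \(b_s\) to \(t\), to \(\hat t\), and to the vertices that
are ancestors of \(t\). Thus \(R_{ts}=R_{ss}\Pi_{ts}\).

Every other nonzero \(R_{ts}\) contains its own coefficient of type (c),
with slope \(1\) or \(\chi_t\). The other coefficients of type (c) in it
belong to proper ancestors of \(t\). These entries can therefore replace
the coefficients of type (c), in topological order. In the same way, the
nonzero \(S_{ih}\) replace the \(\nu_{ih}\). Taking these entries, the
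\(R_{ss}\), and \(\chi\) as \(\kappa\) proves \eqref{eq:realize}.
\end{proof}

\section{Adding One Unmeasured Node}\label{sec:machine}

One more hidden vertex allows exact linear computations whose coefficients
are earlier observations.

Fix a scheme \(\Sigma\) and a hidden vertex \(h\). Let
\(a_1,a_2,\ldots\) be the weights of some arcs \(s_j\to h\), each of which
is the only path from \(s_j\) to \(h\). Put \(s_0=h\) and \(a_0=1\), so
that \(a_j=\Pi_{hs_j}\) for all \(j\). Let \(z_1,z_2,\ldots\) be finitely
many new variables, and put \(z_0=1\).

A \emph{multiplier} is a quotient \(\Pi_{cs}/\Pi_{cs'}\) in which each of
\((c,s)\) and \((c,s')\) is observed or equals \((c,c)\). In particular,
observations and their inverses are multipliers. A \emph{program} is a
finite sequence of functions. Each is a product \(z_ia_j\), a sum or
difference of two earlier functions, or an earlier function times a
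multiplier. Some of these functions are designated as outputs.
Multiplication by an integer takes a number of steps linear in its bit
length.

\begin{lemma}\label{lem:machine}
Given \(\Sigma\) and a program with outputs \(g\), one can construct in
polynomial time a scheme \(\Sigma'\), with one more hidden vertex, whose
observation map realizes
\[
 (\vartheta,z)\longmapsto(\Pi_\Ob(\vartheta),g(\vartheta,z)).
\]
With primes marking quantities of \(\Sigma'\), the following also hold.
\begin{enumerate}
\item[(i)] \(\Sigma'\) contains \(\Sigma\) and has no new path between old
vertices. On old arcs, \(\vartheta_{ij}=\vartheta'_{ij}\sigma_j/\sigma_i\).
Each scale \(\sigma_i\) is a product of at most five new observations and
their inverses.
\item[(ii)] An old vertex receives a new incoming arc only if it is some
\(s_j\), or occurs as \(s\) or \(s'\) in a multiplier of the program.
No old vertex other than \(h\) becomes a new start.
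\item[(iii)] If no multiplier is used, each output is an integer
combination of terms \(\Pi'_{ts}\sigma_s/\sigma_t\) over new observed pairs,
computable in polynomial time. The only old vertices in new observed pairs
are then the \(s_j\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first fix the weights of certain \emph{unit arcs} to one. The last step
removes this assumption.

\emph{Common vertices:}
Add a hidden vertex \(v\) and vertices \(u,u_1,u_2\), with unit arcs
\(u\to u_1\) and \(u\to u_2\). For each \(s_j\), and each second index in a
multiplier of the program, add a companion vertex. The companion \(s^*\)
of \(s\) has unit arcs \(s^*\to s\) and \(s^*\to u\).

A \emph{register} is a new sink with a unit arc from \(v\). For each
\(z_i\), add a register \(e_i\) with an arc of weight \(z_i\) from \(h\).
For \(i=0\) this is a unit arc. A \emph{port} is a register \(e\) whose
other parents lie in \(\{u_1,u_2\}\). Its value is \(\pi(e)=\Pi_{eu}\).
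Note that \(\Pi_{es^*}=\pi(e)\) for every companion \(s^*\). Unless stated
otherwise, a new port has one free arc from \(u_1\), so its value is a new
variable.

\emph{Comparisons:}
Let \(e,e'\) be registers, and let \(t\) be a companion or one of
\(u,u_1,u_2\). To \emph{compare \(e,e'\) at \(t\)}, add a source \(b\)
with a unit arc to \(t\) and an arc of free weight \(\tau\) to \(v\).
Observe
\[
 \Pi_{eb}=\Pi_{et}+\tau,\qquad \Pi_{e'b}=\Pi_{e't}+\tau.
\]
The first observation replaces \(\tau\). The remaining information is
exactly the difference \(\Pi_{et}-\Pi_{e't}\).

\emph{Executing the program:}
For each function \(\phi\) in the program, we create a port \(e\) that
\emph{carries} \(\phi\). This means that \(\pi(e)-\phi\) is a linear
combination of the differences obtained so far, with coefficients in
\(\Q(\Pi_\Ob)\).

For \(z_ia_j\), compare a new port \(e\) with \(e_i\) at \(s_j^*\).
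The difference \(\pi(e)-z_ia_j\) replaces \(\pi(e)\).

For \(\phi\,\Pi_{cs}/\Pi_{cs'}\), let \(e\) carry \(\phi\). Add a new port
\(e'\) and a register with an arc of free weight \(\mu\) from \(c\).
Compare this register with \(e\) at \(s'^*\), and with \(e'\) at \(s^*\).
The differences
\[
 \pi(e)-\mu\Pi_{cs'},\qquad \pi(e')-\mu\Pi_{cs}
\]
replace \(\mu\) and \(\pi(e')\). Eliminating \(\mu\) shows that \(e'\)
carries the required function.

For a sum or difference, take ports \(e,e',e''\), one of them new.
Add three auxiliary ports. The first has an arc of weight \(p_1\) from
\(u_1\), the second an arc of weight \(p_2\) from \(u_2\), and the third
arcs of weights \(q_1,q_2\) from \(u_1,u_2\). Comparisons at
\(u,u,u_1,u_2,u\), respectively, give
\begin{gather*}
 \pi(e)-p_1,\qquad\pi(e')-p_2,\\
 p_1-q_1,\qquad p_2-q_2,\qquad q_1+q_2-\pi(e'').
\end{gather*}
Their sum is \(\pi(e)+\pi(e')-\pi(e'')\), and they replace the five new
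weights. Taking \(e''\) as the new port gives a sum. Taking \(e\) gives a
difference.

Every difference so far has replaced one new weight. Finally, for each
output, compare its port at \(u\) with a port whose only parent is \(v\).
This adjoins exactly that output to the known field.

\emph{Closedness:}
Add the observed pairs that closedness requires for each comparison source
\(b\). At a new interior vertex other than \(v\), the path sum from \(b\)
equals one. For a product \(z_ia_j\), the only old interior vertices are
\(s_j\), where the sum is one, and the hidden vertex \(h\). For a
multiplier, an old interior vertex \(t\notin H\) lies on a path from
\(s\), or from \(s'\), to \(c\). Its sum is then \(\Pi_{ts}\) or
\(\Pi_{ts'}\), which is one or an old observation. These additions
therefore reveal nothing.

The parents of \(v\) are sources and its children are sinks. New arcs
leaving old vertices end in sinks. Thus no path joins two hidden vertices,
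and no new path joins old vertices.

\emph{Freeing the unit arcs:}
Ignoring directions, the unit arcs form a tree. Each of its vertices is
within five steps of \(u\). Each unit arc is also the only directed path
between its endpoints. Give these arcs free weights and observe each of
them, which preserves closedness.

Put \(\sigma_u=1\), and define \(\sigma\) on the tree by
\(\vartheta'_{ij}=\sigma_i/\sigma_j\) on unit arcs. Put \(\sigma_i=1\) off
the tree. Multiplying each weight \(\vartheta'_{ij}\) by
\(\sigma_j/\sigma_i\) restores the unit weights. It multiplies
\(\Pi'_{ts}\) by the known factor \(\sigma_s/\sigma_t\). The preceding
analysis applies to the rescaled weights, and the freed weights join
\(\kappa\). This proves the realization and (i).

Statement (ii) is read off from the construction. Without multipliers,
all linear combinations above have integer coefficients, of bit length at
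most linear in the program length. This gives (iii).
\end{proof}

One application shows that Proposition~\ref{prop:one} is sharp.

\begin{proposition}\label{prop:two}
There is an acyclic structure with two unmeasured nodes whose generic fiber
has exactly two points, for both real and complex coefficients.
\end{proposition}

\begin{proof}
Start with a single arc \(s_1\to h\) and no observations. Apply
Lemma~\ref{lem:machine} with outputs \(z_1+a_1\) and \(z_1a_1\). These
determine \((z_1,a_1)\) up to interchange. Now use Lemmas~\ref{lem:scheme}
and \ref{lem:fiber}.
\end{proof}

\section{Universality With Three Unmeasured Nodes}\label{sec:main}

A \emph{pencil} is a square matrix \(L(x)=L_0+\sum_ix_iL_i\), with integer
matrices \(L_i\) and \(\det L\not\equiv0\). It \emph{describes} a list of
rational functions if they are specified entries of \(L^{-1}\).

Formulas in \(+,-,\times,/\) can be converted to pencils in polynomial time,
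by a standard construction (compare \cite{V79a}). Indeed,
\((L^{-1})_{ij}\) is the gain from \(r\) to \(y_i\) in the system
\(Ly=\mathbf e_jr\), where \(\mathbf e_j\) is a unit vector. Variables and
integers are the gains of two-equation systems. Series and parallel
connections give products and sums. Making \(r\) an unknown and prescribing
\(y_i\) inverts a nonzero gain. Thus every rational map over \(\Q\) is
described by a pencil.

The main case of the theorem is \(J=0\). The additional functions will let
us use the spectral-radius restriction.

\begin{theorem}\label{thm:main}
Let a pencil describe a rational map \(f(x)\) and rational functions
\(g_1(x),\ldots,g_J(x)\), where \(J\ge0\). One can construct in polynomial
time a structure with exactly three unmeasured nodes whose transfer matrix
realizes
\begin{equation}\label{eq:target}
 (x,\omega)\mapsto(f(x),\omega_1-g_1(x),\ldots,\omega_J-g_J(x)).
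\end{equation}
Its only directed cycles are \(J\) disjoint cycles of length two, and
\(\omega_j\) is the product of the coefficients on the \(j\)th cycle.
In particular, for \(J=0\) the structure is acyclic and realizes \(f\).
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:machine} twice to a scheme with one hidden vertex,
pass to a network, and then close the cycles.

Put \(z=(x,\eta,\zeta)\), where \(\eta_j,\zeta_j\) are new variables for
\(1\le j\le J\). Using series connections, form a pencil \(L(z)\) that
describes \(f(x)\) and all the functions
\begin{equation}\label{eq:four}
 \zeta_j,\qquad\zeta_j\eta_j,\qquad\zeta_jg_j,\qquad\zeta_j\eta_jg_j.
\end{equation}

\emph{The initial scheme:}
Let \(U\) be a matrix of independent variables, of the same size as \(L\).
The scheme \(\Sigma_0\) has one hidden vertex \(h\). Each entry of \(U\) is
the weight of an arc from its own source to \(h\).

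For each \(j\), add four vertices \(s,t,c,d\), with the index \(j\)
suppressed, and the arcs
\[
 s\xrightarrow{a}h,\quad s\to t,\quad h\to c,\quad
 t\xrightarrow{\mu}c,\quad c\xrightarrow{\beta}d,\quad
 t\xrightarrow{\gamma}d.
\]
Observe the closed family \((t,s),(c,h),(c,s),(d,c),(d,s)\). Define the
multipliers \(\alpha_1=\Pi_{cs}\), \(\alpha_2=\Pi_{ch}\), and
\(\alpha_3=\Pi_{ds}/\Pi_{dc}\). Then
\[
 \alpha_1=\alpha_2a+\mu\Pi_{ts},\qquad
 \alpha_3=\alpha_1+\gamma\Pi_{ts}/\beta.
\]
The five observations thus replace the five weights other than \(a\), and
\(\beta,\gamma\) are known. Put
\begin{equation}\label{eq:omega}
 \omega=\frac{\beta\mu}{\gamma+\beta\mu}
       =\frac{\alpha_1-\alpha_2a}{\alpha_3-\alpha_2a}.
\end{equation}
This is a nonconstant linear fractional function of \(a\), so it can
replace \(a\).

\emph{The second hidden vertex:}
Apply Lemma~\ref{lem:machine} with the new variables \(z\) and outputs
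\begin{equation}\label{eq:K}
 K=UL(z),\qquad \delta_j=\eta_j-a_j,
\end{equation}
where \(a_j\) is the weight \(a\) in the \(j\)th group. No multiplier is
needed. Call the resulting scheme \(\Sigma_1\).

By (iii), a program over \(\Sigma_1\) can multiply by any entry of \(K\)
or \(\delta\) in polynomially many steps. By (i), it can also multiply by
each \(\alpha_i\) and produce each entry of \(U\).

\emph{The third hidden vertex:}
For each \(j\), again suppressing the index, define
\[
 P=\zeta(\alpha_3-\alpha_2a),\qquad
 Q=\zeta(\alpha_1-\alpha_2a)-gP.
\]
Then \(Q/P=\omega-g\). Substituting \(a=\eta-\delta\) writes \(P\) and
\(Q\) as linear combinations of \eqref{eq:four}, with coefficients
polynomial in \(\alpha_1,\alpha_2,\alpha_3,\delta\). Hence
\((f,P,Q)=\Lambda(L^{-1})\) for a linear map \(\Lambda\) with known
coefficients.

Let \(Y\) be a new matrix of independent variables, of the same size as
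\(L\). Apply Lemma~\ref{lem:machine} to \(\Sigma_1\), with outputs
\begin{equation}\label{eq:M}
 M=KY-U,\qquad \Lambda(Y).
\end{equation}
The program has polynomial length. Call the resulting scheme \(\Sigma_2\).
Equations \eqref{eq:K} and \eqref{eq:M} give
\begin{equation}\label{eq:key}
 Y=L(z)^{-1}+K^{-1}M.
\end{equation}
Once \(K\) and \(M\) are known, knowing \(\Lambda(Y)\) is therefore
equivalent to knowing \((f,P,Q)\).

Now replace \(Y\) by \(M\), \(U\) by \(K\), \(\eta\) by \(\delta\),
\(\zeta\) by \(P\), and \(a\) by \(\omega\). Each change is rationally
invertible. All resulting coordinates other than \(x,\omega\) are known.
Together with \(f(x)\) and \(\omega-g(x)\), they generate the known field.
Thus \(\Sigma_2\) realizes \eqref{eq:target}. It has three hidden vertices,
so Lemma~\ref{lem:scheme} completes the case \(J=0\).

\emph{Closing the cycles:}
Fix a group \(s,t,c,d\). By (iii), \(d\) occurs in no new observed pair of
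\(\Sigma_1\), so it is never a second index in the multipliers used above.
By (ii), \(d\) is not a start in \(\Sigma_2\), and its parents are still
\(c\) and \(t\).

Whenever \((c,s')\) is observed, also observe \((d,s')\). This preserves
closedness. It reveals nothing, because
\(\Pi_{ds'}=\beta\Pi_{cs'}+\gamma\Pi_{ts'}\) and \(\Pi_{ts'}\) is zero,
one, or observed. Here and below, \(\mu,\beta,\gamma\) are the weights in
\(\Sigma_2\). The scalings in (i) preserve \(\beta\mu/\gamma\), and hence
\(\omega\).

Pass to the network of Lemma~\ref{lem:scheme}. The parents of \(d\) other
than \(c\) are \(t\), \(h\), and nodes \(b_{s'}\) with \((d,s')\)
unobserved. Such an \(s'\) is a proper ancestor of \(c\), and \((c,s')\) is
unobserved. All these nodes are therefore also parents of \(c\).

Replace row \(c\) of \(I-G\) by
\[
 \frac{\gamma\,(\text{row }c)-\mu\,(\text{row }d)}{\gamma+\beta\mu}.
\]
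Neither node is excited, so the transfer matrix is unchanged. The diagonal
entry stays one. The edge \(t\to c\) disappears, and the only new edge is
\(d\to c\), with coefficient \(\mu/(\gamma+\beta\mu)\). That coefficient
and row \(d\) determine \(\mu\), and then the old row \(c\), rationally.
Thus the new structure, with all coefficients independent, still realizes
\eqref{eq:target}. The cycle \(c\to d\to c\) has product \(\omega\).

Do this for every \(j\). Before the change, the nodes have a topological
order in which each \(d\) directly follows its \(c\). Hence no other cycles
arise.
\end{proof}

\subsection{Which ambiguities occur}

\begin{corollary}\label{cor:all}
The following hold for acyclic structures with three unmeasured nodes.
\begin{enumerate}
\item[(a)] For every finite group \(\Gamma\), there is a structure whose
generic fibers are free orbits of \(\Gamma\), acting by rational
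transformations over \(\Q\). Every positive solution count thus occurs,
for both real and complex coefficients.
\item[(b)] There is a generically locally identifiable structure whose
coefficients cannot be expressed by radicals over \(\mathbb C(\Phi)\).
\item[(c)] Deciding generic global identifiability in \(\Omega\) is
polynomial-time equivalent to deciding whether a map described by a pencil
is generically injective over \(\mathbb C\). It is at least as hard as
deciding whether a graph has no nontrivial automorphism.
\item[(d)] Counting the points of the generic fiber in \(\Omega\) is
\(\#\mathrm P\)-hard, even when that fiber is known to be finite.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case apply Theorem~\ref{thm:main}, with \(J=0\), and
Lemma~\ref{lem:fiber}.

For (a), let \(\Gamma\) permute variables indexed by its elements, and let
\(f\) list generators of the invariant ring.

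For (b), take \(f(x)=x^5-x\). Its four critical values are distinct.
Its monodromy group is thus transitive and generated by transpositions,
so it is \(S_5\). Adjoining the independent variables \(\kappa\) does not
change this nonsolvable Galois group.

For (c), the reverse reduction uses the pencil \(I-G\). Given a graph on
\(k\) vertices, let \(f\) list the first \(k\) power sums of
\(x_1,\ldots,x_k\) and the sum of \(x_ix_j\) over its edges. A generic fiber
is a free orbit of the automorphism group.

For (d), let \(A\) be a square zero--one matrix with positive permanent.
Take the map with components \(y_{ij}\) and
\(\prod_{j:A_{ij}=1}(x_j-y_{ij})\), one product for each row \(i\).
For distinct \(y_{ij}\), the common zeros of the products correspond to
perfect matchings. At each, the Jacobian in \(x\) is a nonsingular permuted
diagonal matrix. The generic count is thus at least the permanent. The
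multihomogeneous B\'ezout bound, with one group per variable \(x_j\), equals
the permanent. Computing it is \(\#\mathrm P\)-hard \cite{V79b}.
\end{proof}

\subsection{Complexity of generic global identifiability}

The class \(\exists\R\) consists of the problems reducible in polynomial
time to real solvability of polynomial equations and inequalities with
integer coefficients. The class \(\forall\R\) consists of their complements
and contains coNP. We use three known results.

First, deciding whether a set defined by an existential formula over the
reals has at least a given dimension belongs to \(\exists\R\)
\cite{K99}; see also \cite[Lemma~9]{DZBL24}.

Second, solvability in \([1/2,2]^k\) of systems of equations \(x=1\),
\(x+y=z\), and \(xy=1\) is \(\exists\R\)-complete \cite{AAM18}. Sum the
squares and change variables affinely. It is then \(\exists\R\)-hard to
decide whether a nonnegative integer polynomial \(p\), of degree at most
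four in \(k\ge2\) variables, has a zero in \([-1,1]^k\).

Third, if \(p\) has no such zero, its minimum on the cube is at least
\begin{equation}\label{eq:gap}
 (2^{4-k/2}\,\widetilde H\,4^k)^{-k8^k},
\end{equation}
where \(\widetilde H\) bounds \(4k\) and the absolute values of its
coefficients \cite[Thm.~1]{JPT13}.

\begin{theorem}\label{thm:hard}
Fix a rational \(0<\varepsilon\le1\). In each of the domains
\(\Omega\cap\R^m\), \(\Omega_\varepsilon\cap\R^m\), and
\(\Omega_\varepsilon\), deciding generic global identifiability is
\(\forall\R\)-complete. Hardness holds for generically locally identifiable
structures with three unmeasured nodes. In the real domains they can be
taken acyclic. In the complex domain they can be taken to have generic
fibers of two points in \(\Omega\).
\end{theorem}

\begin{proof}
\emph{Membership:}
The condition \(\rho(G)<\varepsilon\) holds exactly when the Lyapunov
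equation \(\varepsilon^2X-G^*XG=I\) has a solution \(X=Z^*Z\), where the
star denotes conjugate transposition. Inverses of \(I-G\) can also be
introduced by existential quantifiers. The set of admissible vectors with
a distinct admissible alternative thus has an existential description of
polynomial size. Being semialgebraic, it has positive measure exactly when
it has full dimension. Failure of generic global identifiability therefore
belongs to \(\exists\R\).

\emph{A tolerance:}
Let \(p\) be as above. On the complex polydisc of radius two, it has a
Lipschitz constant of polynomial bit length. By \eqref{eq:gap}, we can
compute a polynomially bounded \(N\) such that \(\delta=2^{-2^N}\) has the
following property. If \(|p(\xi)|<\delta\) at a complex point within
maximum-norm distance \(\delta\) of the cube, then \(p\) has a zero in the
cube. Introduce variables \(t_0,\ldots,t_N\) and the functions
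\begin{equation}\label{eq:chain}
 2t_0,\qquad t_i/t_{i-1}^2\quad(1\le i\le N).
\end{equation}
If all of them have modulus below one, then \(|t_N|<\delta\).

\emph{Real coefficients:}
Let \(y=(t,\xi,\eta)\). Let the list \(\phi_l(y)\) consist of
\eqref{eq:chain} and
\[
 (\xi_i^2+\eta_i^2-1)/t_N\quad(1\le i\le k),\qquad p(\xi)/t_N.
\]
Put \(\psi=1-\sum_l\phi_l^2\). If \(\psi(y)>0\) at a real point, then
\(|\xi_i|<1+\delta\) and \(|p(\xi)|<\delta\), so \(p\) has a zero in the
cube. Conversely, such a zero makes the last \(k+1\) functions vanish for
suitable \(\eta\). The functions \eqref{eq:chain} can be made arbitrarily
small, giving \(\psi>0\).

Realize the map
\[
 f(y,x_0)=(y,\;x_0^3-\psi(y)x_0)
\]
by an acyclic structure. Its generic fibers are finite. Its spectral radius
is zero, so both real domains equal \(\R^m\). If \(\psi\) is nowhere
positive, the cubic is strictly increasing and \(f\) is injective on real
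points. Otherwise, the points with \(3x_0^2<\psi(y)\) form a nonempty open
set whose fibers have three real points. By Lemma~\ref{lem:fiber}, the
structure is generically globally identifiable exactly when \(p\) has no
zero in the cube.

\emph{Complex coefficients:}
Now let \(y=(t,\eta)\) and \(\xi_i=(\eta_i+\eta_i^{-1})/2\). Let the list
\(\phi_l(y)\), \(l\ge1\), consist of \eqref{eq:chain} and
\[
 \frac1{\eta_i},\quad\frac{\eta_i}{1+t_N}\quad(1\le i\le k),
 \qquad\frac{p(\xi)}{t_N}.
\]
If all \(|\phi_l|<1\), then \(1<|\eta_i|<1+\delta\). Hence
\(|\xi_i-\cos\arg\eta_i|<\delta\), and \(p\) has a zero in the cube.
Conversely, given such a zero, choose positive \(t_i\) that make
\eqref{eq:chain} smaller than one. Choose the arguments of the \(\eta_i\)
so that their cosines are the coordinates of the zero. For moduli
\(|\eta_i|\) slightly above one, all \(|\phi_l|<1\).

Apply Theorem~\ref{thm:main} with
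\[
 f=(y,x_0^2),\qquad g_0=\varepsilon^2/x_0,\qquad
 g_l=\varepsilon^2x_0\phi_l(y).
\]
Every component of \(g\) is odd in \(x_0\). A generic fiber therefore
corresponds to the two points
\[
 (y,x_0,\omega),\qquad(y,-x_0,\omega-2g(y,x_0)).
\]
The cycle structure gives \(\rho(G)^2=\max_l|\omega_l|\). If both points
are admissible, every component of \(g\) has modulus below
\(\varepsilon^2\). Then \(|x_0|>1\), and so all \(|\phi_l|<1\).

Conversely, suppose all \(|\phi_l(y)|<1\). Take \(x_0\) slightly above one
and \(\omega=g\). Both points then satisfy the spectral-radius bound, and
this persists on an open set. Hence generic global identifiability in
\(\Omega_\varepsilon\) again holds exactly when \(p\) has no zero in the
cube.
\end{proof}

\section{Transfer Functions and Conclusions}\label{sec:conclusion}

\subsection{Rational transfer functions}

In the algebraic framework of \cite{HMA26}, the unknowns lie in the field
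\(\mathbb K=\mathbb C(\lambda)\) of rational functions of frequency.
Solutions are counted over its algebraic closure. The dimension argument
in Lemma~\ref{lem:fiber} applies over that field, so the generic solution
counts above are unchanged.

The alternatives can also be made stable and strictly proper in discrete
time. For two solutions, such examples appear in the arXiv version of
\cite{H26}, whose density argument we follow.

\begin{proposition}\label{prop:dynamic}
Take the structure in Corollary~\ref{cor:all}(a) and any
\(\varepsilon>0\). There is a Zariski dense subset of \(\mathbb K^m\) in
which each vector shares its transfer matrix with \(|\Gamma|-1\) others.
All these networks are stable, have real, stable, strictly proper edge
functions, and satisfy \(\|G(\lambda)\|_2<\varepsilon\) for
\(|\lambda|\ge1\).
\end{proposition}

\begin{proof}
Choose an open box of real parameters on which the \(|\Gamma|\) solutions
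are distinct and bounded. Number the nodes topologically, and multiply
each \(G_{ij}\) by \((\tau/\lambda)^{i-j}\), with \(\tau>0\). This is a
diagonal similarity, so it preserves equality of transfer matrices. Each
edge becomes a multiple of a delay, and \((I-G)^{-1}\) is a polynomial in
\(\lambda^{-1}\). Small \(\tau\) gives the norm bound. No nonzero
polynomial over \(\mathbb K\) vanishes on a real open box, and an invertible
scaling preserves this property.
\end{proof}

This statement does not concern genericity within families of prescribed
dynamic order.

\subsection{Conclusions}

The rank test decides generic global identifiability with one unmeasured
node and can fail with two. With three, networks realize all rational maps
over \(\Q\). Transposing \eqref{eq:Phi} gives the same results for
unexcited nodes.

We have not determined whether two unmeasured nodes suffice for
universality or for hardness. In the unrestricted complex domain,
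Corollary~\ref{cor:all}(c) identifies the decision problem with generic
injectivity of rational maps, but does not determine its complexity class.

\end{document}
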